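# A tapered tool envelope for admittance control under a Remote Center of Motion: whole-tool safety and shifted passivity with moving forbidden regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surgical tool guided by hand through an entry port must be kept away from sensitive tissue. Kastritsi and Doulgeri gave an admittance model for this task. They proved passivity and safety for a static scene, a tool exactly aligned with the port and a human force of finite energy. We remove these three restrictions for the whole-tool problem by replacing the capsule around the tool with a rounded cone.

If the forbidden point cloud starts outside the cone, the reference motion never touches it. The cloud may move and deform at any locally bounded speed, which the controller need not know. Bounded speeds and forces give an explicit clearance for all time, and the model is strictly output passive relative to a withdrawal of the tool. For a given speed bound, we prove that no safe controller can use a smaller withdrawal shift. Along the inserted shaft, the cone is also the smallest rotationally symmetric envelope that permits escape at a given withdrawal speed.

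The robot is assumed to track its reference exactly and to have room to withdraw. Two separate extensions treat a bounded workspace with a free withdrawal zone, and an arbitrary sampling period with a known speed bound.

**Keywords:** physical human-robot interaction, RCM manipulation, dynamic active constraints, shifted passivity, surgical robots

## 1. Introduction

When a person and a robot hold the same instrument, the person decides where it goes and the robot can enforce the limits of the task. Hands-on minimally invasive surgery has two such limits. The shaft must pivot about the incision, which acts as a remote center of motion (RCM). The instrument must also stay clear of structures such as vessels, and the surgeon should feel a repulsion near them.

Neither limit is fixed in space. Breathing displaces the incision, and organs pulsate and deform. The instrument is never perfectly aligned when the controller starts, and the surgeon may lean on a virtual wall indefinitely.

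These effects can defeat a barrier potential. If two vessels close on a cylindrical shaft from opposite sides, their repulsive forces cancel. The tool can escape by withdrawing, but neither force has a component along the shaft. In this work we give every repulsive force such a component and determine what it guarantees.

### 1.1. Related Works

Virtual fixtures originate with Rosenberg [4] and are often enforced by artificial potentials [5]; see [6] for a survey. The closest work is that of Kastritsi and Doulgeri [1], which builds on their RCM controller [2]. Its Theorem 1, extended there to the whole tool, asserts decoupled dynamics, exponential convergence of the RCM error, strict output passivity and avoidance of the forbidden region. The port and the cloud are static. The last two properties are proved on the invariant set where the RCM error vanishes, and the clearance bound uses the finite energy of the force. The approach was later carried to teleoperation with delays [3]. A moving port is handled at the torque level by Li et al. [7], who leave passivity for future work.

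Moving constraints have been treated by dissipative control [8], invariance control [9] and obstacle avoidance schemes for compliant robots [10]. The vector field inequalities of Marinho et al. [11] protect entire shafts from moving objects. They act at the velocity level, use the obstacle's contribution to the rate of change of distance, and require a feasible quadratic program. With control barrier functions, Zhang et al. [12] obtain passivity when feasible and relax the external collision constraints to retain feasibility. We know of no earlier admittance model with proved whole-tool safety and a passivity inequality for an arbitrarily deforming cloud of unknown velocity.

Several ideas used below are borrowed. Passivity relative to a nonzero steady motion is known as shifted or equilibrium-independent passivity [13, 14]. A direction that opens all active constraints at once is used to bound velocities and impulses in contact dynamics [15]. Obstacles of bounded speed are modelled as growing discs in [16], and safe sets are derived from an escape manoeuvre in [17]. Our sampled scheme follows the linearized constraints of Maury [18] and the barrier minimization of incremental potential contact [19].

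### 1.2. Contributions

We keep the decoupled dynamics of [1] and change the geometry of the potential. For a cloud that starts outside the new envelope, and under exact tracking, this gives the following.

(i) **Safety in moving scenes.** The port may move, the cloud may deform and the initial RCM error is arbitrary. Bounded speeds and forces give a uniform clearance, which depends on the cloud only through its speed bound and the initial potential (Theorem 1). The capsule model can fail under arbitrarily slow motion or arbitrarily small misalignment (Proposition 1).

(ii) **An optimal passivity statement.** For taper $\varepsilon$ and scene speed $\bar\nu$, the model is passive relative to withdrawal at speed $\bar\nu/\varepsilon$. No safe controller admits a smaller shift, and the envelope is minimal among rotationally symmetric ones along the inserted shaft (Theorem 4).

(iii) **A bounded workspace.** If a nearly withdrawn tool is out of the cloud's range, depth and orientation limits can also be enforced. Avoidance of singularities then reduces to a condition that can be checked in advance (Theorem 2).

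(iv) **Any sampling period.** With a known speed bound and no workspace limits, an always feasible convex problem in four variables gives safety between samples and a discrete passivity inequality (Theorem 3).

Section 2 states the problem and Section 3 recalls the formulation of [1]. Section 4 presents the scheme and its proofs. Section 5 contains the counterexamples and lower bounds, and Section 6 concludes.

## 2. Problem Description

A kinematically controlled robot with at least six joints carries a straight tool of length $L$. As in [1], its inner loop reproduces the reference motion exactly. The tip position is $p_t$ and the orientation is $R=[B\ \ n]\in SO(3)$, where $n$ points from the base to the tip. The port follows a known $C^1$ path $p_c(t)$.

The forbidden region is covered by balls of radius $d_c$ centered at $p_1(t),\dots,p_N(t)$. These paths are locally Lipschitz and otherwise arbitrary. Only current positions are available to the controller. Let $r$ be the tool radius and $d=d_c+r$. *Contact* means that some $p_i$ is at distance at most $d$ from the segment $\{p_t-an:0\le a\le L\}$.

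The controller should:

- drive the RCM error to zero exponentially, whatever the force and the cloud do;
- prevent contact along the whole tool;
- keep a uniform clearance under persistent bounded forces;
- satisfy a passivity inequality that reduces to that of [1] in a static scene with an aligned tool.

Norms are Euclidean. The virtual inertia is normalized to one, as in [1]. Differential relations hold almost everywhere.

## 3. Background

### 3.1. RCM constraint formulation

The RCM error $x_c\in\mathbb R^2$ and the insertion depth $s$ are defined by

$$\begin{bmatrix}x_c\\ s\end{bmatrix}=R^{T}(p_t-p_c).\tag{1}$$

Thus $(x_c,s,R)$ determines the pose. Write $\dot R=\widehat\omega R$, where $\widehat\omega x=\omega\times x$. If the human wrench at the tip is $(f_h,\tau_h)$, the free velocity and the filtered force are

$$v=\begin{bmatrix}\dot s\\ \omega\end{bmatrix},\qquad F=\begin{bmatrix}n^Tf_h\\ \tau_h+(p_t-p_c)\times f_h\end{bmatrix}.$$

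For an aligned tool and a fixed port, these are $\dot x_{f\{1:4\}}$ and $Z_xF_{th}$ of [1]. We put $\mathbf e=(1,0,0,0)^T$, so that $v=-c\,\mathbf e$ is a withdrawal at speed $c$.

Joint references are obtained from $(\dot p_t,\omega)$ through a right inverse of the robot Jacobian. Self-motion does not affect the tool and is omitted. Our statements concern the reference pose. As in [1], they transfer to the robot while its Jacobian has full rank. Section 4.3 gives a condition that ensures this.

### 3.2. Artificial potentials for forbidden regions

Fix a range of influence $d_0>0$. A *barrier* is a convex function $\varphi:(0,\infty)\to[0,\infty)$ with locally Lipschitz derivative, which is positive on $(0,d_0)$, vanishes on $[d_0,\infty)$ and tends to infinity at $0$. Two examples, for $h\le d_0$ and $k>0$, are

$$\varphi(h)=\frac k2\ln^2\frac1{1-(1-h/d_0)^2},\qquad \varphi(h)=k\Big(\frac{d_0}h-1\Big)^2.\tag{2}$$

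The first is that of [1], where $h$ is the distance from a cloud point to the tool segment, minus $d$. We call that choice of $h$ the *capsule model*.

A barrier is strictly decreasing on $(0,d_0]$, and $\varphi^{-1}$ denotes its inverse there. For $h<d_0$, convexity gives $0\ge\varphi(h)+\varphi'(h)(d_0-h)$. Hence, for all $h>0$,

$$-\varphi'(h)=|\varphi'(h)|\ge\varphi(h)/d_0.\tag{3}$$

## 4. The Proposed Admittance Control Scheme

We first construct clearances that all increase when the tool is withdrawn. We then use them in the target dynamics and prove the main theorem. The two extensions follow.

### 4.1. Tapered tool envelope

Work in the tip frame. Write $z=(z_\perp,z_3)\in\mathbb R^2\times\mathbb R$ and $e_3=(0,0,1)^T$. The tool lies in the half-line $\mathcal L=\{-ae_3:a\ge0\}$. For a *taper* $\varepsilon\in[0,1)$, define

$$H_\varepsilon(z)=\max\{u^Tz:\ |u|\le1,\ u_3\ge\varepsilon\}.\tag{4}$$

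Also define

$$a_\varepsilon(z)=\max\Big\{0,\ \frac{\varepsilon|z_\perp|}{\sqrt{1-\varepsilon^2}}-z_3\Big\},\qquad u_\varepsilon(z)=\frac{z+a_\varepsilon(z)e_3}{|z+a_\varepsilon(z)e_3|}\quad(z\notin\mathcal L).\tag{5}$$

**Lemma 1.** *We have $H_\varepsilon(z)\le\operatorname{dist}(z,\mathcal L)$, with equality for $\varepsilon=0$. For $z\notin\mathcal L$, put $a=a_\varepsilon(z)$ and $u=u_\varepsilon(z)$. Then $u_3\ge\varepsilon$, with equality if $a>0$, and*

$$H_\varepsilon(z)=u^Tz=|z+ae_3|-\varepsilon a=\min_{a'\ge0}\big(|z+a'e_3|-\varepsilon a'\big).\tag{6}$$

*Off $\mathcal L$, both $H_\varepsilon(z)$ and $u_\varepsilon(z)$ are locally Lipschitz in $(\varepsilon,z)$.*

*Proof.* For every $u'$ feasible in (4) and every $a'\ge0$,

$$u'^Tz=u'^T(z+a'e_3)-a'u'_3\le|z+a'e_3|-\varepsilon a'.$$

This gives the first inequality. Now let $z\notin\mathcal L$. If $a>0$, substitution in (5) gives $u_3=\varepsilon$. If $a=0$, then $z_3\ge\varepsilon|z|$, so $u_3\ge\varepsilon$. In both cases the displayed inequality is an equality at $(u',a')=(u,a)$, which proves (6). The case $\varepsilon=0$ follows, since $H_0=0$ on $\mathcal L$. The regularity follows from (5) and (6). ∎

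By (6), the *envelope* $\{H_\varepsilon\le d\}$ is the union of the balls of radius $d+\varepsilon a$ centered at distance $a$ behind the tip. It is a rounded cone of half-angle $\arcsin\varepsilon$. Directly ahead of the tip it coincides with the capsule.

For each cloud point, set

$$b_i=p_i-p_c,\qquad z_i=R^T(p_i-p_t)=R^Tb_i-\begin{bmatrix}x_c\\ s\end{bmatrix},\qquad h_i=H_\varepsilon(z_i)-d.\tag{7}$$

By Lemma 1, $h_i>0$ excludes contact with $p_i$ and implies $z_i\notin\mathcal L$. In that case put

$$u_i=R\,u_\varepsilon(z_i),\qquad g_i=\begin{bmatrix}-n^Tu_i\\ u_i\times b_i\end{bmatrix}.$$

Motion that the user does not command is measured by the *scene speed*

$$\nu(t)=\max_i|\dot p_i-\dot p_c|+|\dot x_c|.\tag{8}$$

The taper may depend on time. Throughout, $\varepsilon(t)\in[0,1)$ is locally Lipschitz and nonincreasing.

**Lemma 2.** *Along any locally Lipschitz motion with $h_i>0$,*

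$$\dot h_i\ge g_i^Tv-\nu,\qquad g_i^T\mathbf e\le-\varepsilon.\tag{9}$$

*Proof.* The second inequality is part of Lemma 1. For the first, let $\bar u$ be the maximizer $u_\varepsilon(z_i)$ at time $t$. It stays feasible in (4) at every later time $t'$, because $\varepsilon$ does not increase. Therefore

$$h_i(t')-h_i(t)\ge\bar u^T\big(z_i(t')-z_i(t)\big).\tag{10}$$

Divide by $t'-t$, let $t'\downarrow t$ and use (7):

$$\dot h_i\ge u_i^T(\dot b_i-B\dot x_c)-u_i^T(\omega\times b_i)-(n^Tu_i)\dot s.$$

The first term is at least $-\nu$. The other two sum to $g_i^Tv$. ∎

### 4.2. Target admittance model

Let $V=\sum_i\varphi(h_i)$. The target dynamics are

$$\ddot x_c+2\alpha\dot x_c+\beta^2x_c=0,\tag{11}$$

$$\dot v+Dv=F+F_r,\qquad F_r=\sum_i|\varphi'(h_i)|\,g_i,\tag{12}$$

with $\alpha,\beta>0$. The pose is recovered from (1). The term $F_r$ is the filtered wrench of the forces $-|\varphi'(h_i)|u_i$, applied on the tool axis at distance $a_\varepsilon(z_i)$ behind the tip. It uses no cloud velocities and no matching of points between images.

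The damping $D(t,s,R,v)$ is symmetric and satisfies $\mu I\preceq D\preceq\bar DI$ with $\mu>0$. It is measurable in $t$ and locally Lipschitz in the state, locally uniformly in $t$. The variable damping of [1] has these properties.

A locally Lipschitz function $c(t)\ge0$ is an *admissible shift* if $\varepsilon c\ge\nu$. By (8) and (11), $\nu$ is locally bounded and independent of the free motion. Hence an admissible shift always exists when $\varepsilon(t)>0$ for all $t$. The shift appears only in the analysis.

**Theorem 1.** *Consider (11)–(12) with $F$ locally square integrable and $h_i(0)>0$ for all $i$. The initial state is otherwise arbitrary. Assume that $\varepsilon(t)>0$ for all $t$ or, more generally, that an admissible shift exists. Then there is a unique solution on $[0,\infty)$, and the following hold.*

1. *The RCM dynamics are decoupled: $x_c$ does not depend on the force, the cloud or the free motion.*
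2. *$x_c$ and $\dot x_c$ tend to zero exponentially.*
3. *For any admissible shift $c$, put $y=v+c\mathbf e$, $\tilde F=F+cD\mathbf e+\dot c\,\mathbf e$ and $W=\frac12|y|^2+V$. Then*
$$\dot W\le y^T\tilde F-y^TDy.\tag{13}$$
*Thus the model is strictly output passive from $\tilde F$ to $y$.*
4. *$h_i(t)>0$ for all $i$ and $t$. No part of the tool touches the forbidden region.*
5. *Suppose that $\varepsilon>0$ is constant, $\nu\le\bar\nu$ and $|F|\le\bar F$. Put*
$$c=\frac{\bar\nu+\mu d_0}{\varepsilon},\qquad \bar W=\max\Big\{W(0),\ \frac{(\bar F+c\bar D)^2}{2\mu^2}\Big\}.\tag{14}$$
*Then $h_i(t)\ge\varphi^{-1}(\bar W)>0$ and $|v(t)|\le c+\sqrt{2\bar W}$ for all $i$ and $t$.*

*Proof.* Equation (11) is autonomous, linear and Hurwitz. This gives statements 1 and 2, as in [1]. Regard $x_c$ as a known function of time. On the open set where all $h_i>0$, Lemma 1 shows that the equations for $(s,R,v)$ satisfy the Carathéodory conditions and are locally Lipschitz in the state. They have a unique maximal solution on some interval $[0,t_m)$.

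Let $\Sigma=\sum_i|\varphi'(h_i)|$. Since $\varphi'\le0$, Lemma 2 gives

$$\dot V\le-F_r^Tv+\nu\Sigma,\qquad F_r^T\mathbf e\le-\varepsilon\Sigma.$$

Substituting $v=y-c\mathbf e$ and using (3), we obtain

$$\dot V\le-F_r^Ty-(\varepsilon c-\nu)\Sigma\le-F_r^Ty-\frac{\varepsilon c-\nu}{d_0}V.$$

Equation (12) reads $\dot y=\tilde F-Dy+F_r$. The repulsive force therefore cancels in $\dot W$:

$$\dot W\le y^T\tilde F-y^TDy-\frac{\varepsilon c-\nu}{d_0}V.\tag{15}$$

This proves (13) on $[0,t_m)$. Young's inequality then gives

$$\dot W\le\frac{|\tilde F|^2}{2\mu}-\frac\mu2|y|^2-\frac{\varepsilon c-\nu}{d_0}V.\tag{16}$$

Suppose $t_m<\infty$. Then $\tilde F\in L^2(0,t_m)$, so $W$ is bounded on $[0,t_m)$. Consequently $v$ and $s$ are bounded, and $\varphi(h_i)\le W$ keeps every $h_i$ away from zero. Since $SO(3)$ is compact, the solution stays in a compact subset of the domain and can be continued. This contradiction shows that $t_m=\infty$ and proves statements 3 and 4.

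For statement 5, the choice (14) gives $(\varepsilon c-\nu)/d_0\ge\mu$ and $|\tilde F|\le\bar F+c\bar D$. Hence (16) becomes

$$\dot W\le-\mu W+\frac{(\bar F+c\bar D)^2}{2\mu}.$$

By comparison, $W\le\bar W$ for all time. Both bounds follow. ∎

**Remark 1.** In free space, the withdrawal $v=-c\mathbf e$ is sustained by the force $-cD\mathbf e-\dot c\,\mathbf e$. The variables $y$ and $\tilde F$ are the deviations from this motion and this force.

If the scene is static and $x_c\equiv0$, then $c=0$ is admissible, even for $\varepsilon=0$. Inequality (13) is then ordinary strict output passivity. This special case is the whole-tool result of [1], provided that no cloud point lies behind the tool base.

**Remark 2.** The proof uses only (9) and the local Lipschitz continuity of $h_i$ and $g_i$. Further clearances with these properties may be added to $V$. An example is the insertion stop $h=L-s$, for which $g=-\mathbf e$.

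In a static scene, a misaligned start requires no permanent loss of workspace.

**Corollary 1.** *Let the port and the cloud be static and let $F\in L^2(0,\infty)$. Suppose $\operatorname{dist}(z_i(0),\mathcal L)>d$ for all $i$. Then there is an exponentially vanishing taper for which $\inf_{i,t}h_i(t)>0$ and $v\in L^2\cap L^\infty$. Inequality (13) holds with an exponentially vanishing shift.*

*Proof.* Choose $\nu_0,\kappa>0$ with $|\dot x_c|\le\nu_0\exp(-2\kappa t)$. By Lemma 1, a small $\varepsilon_0>0$ gives $h_i(0)>0$ for all $i$. Take $\varepsilon=\varepsilon_0\exp(-\kappa t)$ and $c=(\nu_0/\varepsilon_0)\exp(-\kappa t)$. This shift is admissible and $\tilde F\in L^2(0,\infty)$. Integrating (16) bounds both $W$ and $\int_0^\infty|y|^2$. ∎

### 4.3. Extension to a Bounded Workspace

Theorem 1 does not limit how far the tool withdraws or turns. We now impose $s_{\min}<s<s_{\max}$ and $\theta<\theta_{\max}$. Here $0<\theta_{\max}<\pi$, and $\theta$ is the rotation angle of $Q=RR_0^T$ for a fixed orientation $R_0$.

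Define $\xi$ by $\widehat\xi=(Q-Q^T)/2$, so that $|\xi|=\sin\theta$. From $\dot Q=\widehat\omega Q$ and $\cos\theta=(\operatorname{tr}Q-1)/2$ we obtain

$$\tfrac{d}{dt}\cos\theta=-\xi^T\omega,\qquad|\dot\xi|\le\|\widehat\omega Q\|_F/\sqrt2=|\omega|.$$

Choose $\ell_0$ with $\ell_0(1-\cos\theta_{\max})>d_0$. Add three terms to $V$ and $F_r$, using

$$\begin{aligned}
h_{N+1}&=s_{\max}-s,& g_{N+1}&=-\mathbf e,\\
h_{N+2}&=s-s_{\min},& g_{N+2}&=\mathbf e,\\
h_{N+3}&=\ell_0(\cos\theta-\cos\theta_{\max}),& g_{N+3}&=(0,-\ell_0\xi).
\end{aligned}$$

Each satisfies $\dot h_i=g_i^Tv$. The second opposes withdrawal, so the tool needs a place to retreat to.

**Assumption A (free withdrawal zone).** There is $\Delta>0$ such that $s_1:=s_{\min}+d_0+\Delta\le s_{\max}-d_0$ and the following holds. At every time, all poses with $x_c=x_c(t)$, $s_{\min}\le s\le s_1$ and $\theta\le\theta_{\max}$ have $h_1,\dots,h_N\ge d_0$.

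**Theorem 2.** *Let Assumption A hold, with constant $\varepsilon>0$, $\nu\le\bar\nu$ and $|b_i|\le\bar b$. Let $F$ be locally square integrable, and let all $N+3$ clearances be positive initially.*

1. *The solution exists for all time and all clearances stay positive. Statements 1 and 2 of Theorem 1 remain valid.*
2. *Inequality (13), with the enlarged $V$, holds whenever $s\ge s_{\min}+d_0$. If $\nu\equiv0$ and $c\equiv0$, it holds at all times.*
3. *If $F$ is bounded and $\bar\nu<\varepsilon\mu\Delta$, then $v$ is bounded and all clearances have a positive lower bound on $[0,\infty)$.*

*Proof.* We use a shift that depends on the pose. Fix $\eta>0$ and put $c_\eta=(\bar\nu+\eta\bar b+\eta)/\varepsilon$. Let $\chi(s)$ equal $-\eta$ for $s\le s_{\min}+d_0$, equal $c_\eta$ for $s\ge s_1$, and be affine in between. The vector $X=(\chi(s),\eta\xi)$ satisfies

$$|X|\le c_\eta+\eta,\qquad|\dot X|\le\Lambda|v|,\qquad\Lambda=\max\{(c_\eta+\eta)/\Delta,\ \eta\}.$$

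Put $\nu_i=\bar\nu$ for $i\le N$ and $\nu_i=0$ otherwise. Consider an active index, that is, one with $0<h_i<d_0$.

- If $i\le N$, Assumption A gives $s>s_1$. Hence $g_i^TX+\nu_i\le-\varepsilon c_\eta+\eta\bar b+\bar\nu=-\eta$.
- If $i=N+1$, then $s>s_1$ and $g_i^TX=-c_\eta\le-\eta$.
- If $i=N+2$, then $g_i^TX=-\eta$.
- If $i=N+3$, then $g_i^TX=-\eta\ell_0\sin^2\theta$. Here $\cos\theta$ lies in $[\cos\theta_{\max},\cos\theta_{\max}+d_0/\ell_0]\subset(-1,1)$, so $\sin^2\theta$ is bounded away from zero.

There is thus a constant $\kappa>0$ with $g_i^TX+\nu_i\le-\kappa d_0$ for every active index. Put $y_X=v+X$. By (3),

$$\dot V\le-F_r^Ty_X+\sum_i|\varphi'(h_i)|(g_i^TX+\nu_i)\le-F_r^Ty_X-\kappa V.$$

For $W_X=\frac12|y_X|^2+V$, it follows that

$$\dot W_X\le-(\mu-\Lambda)|y_X|^2+\big(|F|+(\bar D+\Lambda)(c_\eta+\eta)\big)|y_X|-\kappa V.\tag{17}$$

Whatever the sign of $\mu-\Lambda$, Gronwall's inequality bounds $W_X$ on bounded intervals. The continuation argument of Theorem 1 proves statement 1.

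If $\bar\nu<\varepsilon\mu\Delta$, then $\Lambda<\mu$ for small $\eta$. For bounded $F$, Young's inequality turns (17) into $\dot W_X\le-\min\{\mu-\Lambda,\kappa\}W_X+\text{const}$. This proves statement 3.

For statement 2, repeat the derivation of (13). The new barriers add $c\sum_{i>N}|\varphi'(h_i)|g_i^T\mathbf e$ to its right-hand side. This is at most $c|\varphi'(h_{N+2})|$, which vanishes in both stated cases. ∎

**Remark 3.** If the port stays in a compact set, Theorem 2 confines the pose to a compact set known in advance. Suppose the robot has a $C^1$ inverse kinematics map on a neighbourhood of this set, with values inside the joint limits. Using that map gives admissible joint references for all time. They are nonsingular, since the derivative of the map is a right inverse of the Jacobian.

### 4.4. Sampled Implementation

An explicit Euler step can jump across a barrier. We give an update that cannot, for the model of Section 4.2 with constant $\varepsilon>0$ and a known bound $\nu\le\bar\nu$.

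The cloud is observed at the times $t_k=kT$, for any $T>0$. Equation (11) is solved in closed form. During the step from $t_k$ to $t_{k+1}$, the free velocity is held at $v_{k+1}$. With $h_i,g_i,b_i$ evaluated at $t_k$ and $v=(\dot s,\omega)$, define

$$m_i(\tau,v)=h_i+\tau(g_i^Tv-\bar\nu)-\tfrac12\tau^2|b_i||\omega|^2,\qquad\Psi_k(v)=\sum_i\varphi\big(m_i(T,v)\big),$$

where $\varphi=+\infty$ on $(-\infty,0]$. Given the sampled force $F_k$ and damping $D_k$, the update is

$$v_{k+1}=\arg\min_{v\in\mathbb R^4}\Big\{\tfrac12|v-v_k|^2+\tfrac T2v^TD_kv-TF_k^Tv+\Psi_k(v)\Big\}.\tag{18}$$

**Theorem 3.** *In this setting, suppose $h_i(0)>0$ for all $i$.*

1. *Problem (18) has a unique solution at every step, and $h_i(t)>0$ for all real $t\ge0$.*
2. *For a constant $c\ge\bar\nu/\varepsilon$, put $y_k=v_k+c\mathbf e$, $V_k=V(t_k)$ and $W_k=\frac12|y_k|^2+V_k$. Then*
$$W_{k+1}-W_k\le T\,y_{k+1}^T\big(F_k+cD_k\mathbf e-D_ky_{k+1}\big).$$
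3. *If $|F_k|\le\bar F$, then $h_i(t)\ge\varphi^{-1}\big((1+\mu T)\bar W\big)$ for all real $t\ge0$, with $\bar W$ from (14).*

*Proof.* Assume inductively that all $h_i(t_k)>0$. Under a held velocity, $R(t_k+\tau)=\exp(\tau\widehat\omega)R(t_k)$. Apply (10). The changes of $b_i$ and $x_c$ together contribute at least $-\bar\nu\tau$, so

$$h_i(t_k+\tau)\ge h_i+\big(\exp(\tau\widehat\omega)u_i-u_i\big)^Tb_i-\tau\dot s\,n^Tu_i-\bar\nu\tau.$$

Taylor's formula gives $|\exp(\tau\widehat\omega)u_i-u_i-\tau\,\omega\times u_i|\le\frac12\tau^2|\omega|^2$. Therefore

$$h_i(t_k+\tau)\ge m_i(\tau,v)\ge\min\{h_i(t_k),\ m_i(T,v)\},\qquad0\le\tau\le T.\tag{19}$$

The last step uses concavity in $\tau$.

Each $m_i(T,\cdot)$ is concave, and $\varphi$ is convex and nonincreasing. Hence $\Psi_k$ is convex. It is lower semicontinuous, and it is $C^1$ on its open domain. That domain is nonempty, since for $c\ge\bar\nu/\varepsilon$,

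$$m_i(T,-c\mathbf e)\ge h_i(t_k)+T(\varepsilon c-\bar\nu)>0.\tag{20}$$

The objective in (18) is strongly convex, so it has a unique minimizer. All $m_i(T,v_{k+1})$ are positive, and (19) completes the induction for statement 1.

The optimality condition is

$$v_{k+1}-v_k=T(F_k-D_kv_{k+1})-\nabla\Psi_k(v_{k+1}).$$

Multiply it by $y_{k+1}^T$. Convexity gives

$$y_{k+1}^T\nabla\Psi_k(v_{k+1})\ge\Psi_k(v_{k+1})-\Psi_k(-c\mathbf e),\qquad y_{k+1}^T(v_{k+1}-v_k)\ge\tfrac12|y_{k+1}|^2-\tfrac12|y_k|^2.$$

Consequently,

$$\tfrac12|y_{k+1}|^2+\Psi_k(v_{k+1})\le\tfrac12|y_k|^2+\Psi_k(-c\mathbf e)+Ty_{k+1}^T(F_k+cD_k\mathbf e-D_ky_{k+1}).\tag{21}$$

By (19), $V_{k+1}\le\Psi_k(v_{k+1})$. By (20), $\Psi_k(-c\mathbf e)\le V_k$. This proves statement 2.

For statement 3, take $c$ from (14) and put $\rho=1+\mu T$. Integrating (3) gives $\varphi(h+x)\le\exp(-x/d_0)\varphi(h)$ for $x\ge0$. Thus (20) yields $\Psi_k(-c\mathbf e)\le V_k/\rho$. Put $Y_k=\frac12|y_k|^2+V_k/\rho$. Young's inequality in (21) gives

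$$\rho Y_{k+1}\le\tfrac\rho2|y_{k+1}|^2+\Psi_k(v_{k+1})\le Y_k+\mu T\bar W.$$

Since $Y_0\le\bar W$, induction gives $Y_k\le\bar W$. Both $V_k$ and $\Psi_k(v_{k+1})$ are therefore at most $\rho\bar W$, and (19) finishes the proof. ∎

Statement 2 concerns the sampled force. It makes no claim about the work done by force variations between samples.

**Remark 4.** Take $d=7$ mm, $d_0=11.5$ mm and $T=4$ ms, as in [1]. In SI units, choose $D=10I$, $\varepsilon=0.1$, $\bar\nu=0.01$, $\bar F=30$ and the second barrier in (2) with $k=1$. For a start at rest outside the range of influence, $\bar W<9.04$. Theorems 1 and 3 both give a clearance above $2.8$ mm.

The cost is a wider envelope: $10$ cm behind the tip its radius is about $17$ mm instead of $7$ mm. For the logarithmic barrier with the gain used in [1], the guaranteed clearance is positive but numerically negligible.

## 5. Worst-case results

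### 5.1. Capsule case

We first show that the taper cannot simply be dropped. In [1] the damping is diagonal and the RCM error is corrected through a weighted pseudoinverse. The state $v$ of the free dynamics is then related to the pose by $(\dot s,\omega)=v+w$, where $w$ is linear in $\dot x_c$. In a bounded region uniformly away from singularities, $|w|\le C|\dot x_c|$. We allow any such $w$.

**Proposition 1.** *Consider the whole-tool capsule model with diagonal damping, $\alpha=\beta$, $F=0$ and a fixed port, started at rest. In each of the following cases there is an initially contact-free configuration with no contact-free solution on $[0,\infty)$.*

1. *The tool is aligned, and two cloud points move at any prescribed speed $\bar\nu>0$.*
2. *The cloud consists of eight static points, and $|x_c(0)|=\delta$ for any sufficiently small $\delta>0$.*

*Proof.* For case 1, let $o$ be a unit vector normal to $n(0)$. Take the points $p_t(0)-\frac L2n(0)\pm(2d-\bar\nu t)o$. Their forces on the resting tool act at the same point and cancel. By uniqueness the tool stays at rest, and contact occurs at $t=d/\bar\nu$.

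For case 2, put $\lambda=L/5$, $\eta=\delta/12$ and $\varrho=d+\eta$. Place the port at $(-\delta,0,0)$ and the tip at $(0,0,4\lambda)$, with $n(0)=e_3$. In each of the horizontal planes at heights $\lambda$ and $2\lambda$, place the four points $(\pm\varrho,0)$ and $(0,\pm\varrho)$.

Suppose a contact-free solution exists for all time. Let $x_1,x_2\in\mathbb R^2$ be the points where its axis meets the two planes. Consider the maximal initial interval on which

$$|s-4\lambda|<\lambda/2,\qquad|x_1|<2\eta,\qquad|x_2|<2\eta.$$

On its closure, $n=e_3+O(\delta)$. For small $\delta$, each cloud point and each crossing point therefore lies at an axial distance in $(\lambda,4\lambda)$ behind the tip. So the crossing points belong to the tool, and all repulsive forces are normal to $n$.

The first component of $v$ thus stays zero. Since $x_c$ is critically damped from rest, $|s-4\lambda|\le C\int_0^\infty|\dot x_c|=C\delta<\lambda/2$.

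If $|x_j|=2\eta$, the squared distance from $x_j$ to the nearest cloud point in its plane is at most

$$\varrho^2-2\sqrt2\,\varrho\eta+4\eta^2\le(\varrho-\eta)^2=d^2,$$

provided $\eta\le d/4$. This would be contact. Hence the interval is all of $[0,\infty)$.

The axis meets height zero at $2x_1-x_2$, whose norm is below $6\eta=\delta/2$. Its distance from the port is therefore at least $n_3\delta/2\ge\delta/4$ for all time. This contradicts $x_c\to0$. ∎

Case 2 does not affect the argument of [1] on the set $x_c=\dot x_c=0$. It shows that the whole-tool conclusion can fail arbitrarily close to that set. Corollary 1 applies to the same example and keeps it free of contact.

### 5.2. Arbitrary controller case

Fix the port at the origin. Let the initial pose have $x_c=0$, $n=e_3$ and depth $s_0\in(0,L)$. A *tool motion* is any continuous path $(s(t),n(t))$ from this pose with $x_c\equiv0$ and $s\le L$. It may pivot arbitrarily fast and may anticipate the motion of the cloud.

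**Theorem 4.** *Let $0<\varepsilon<1$, $\bar\nu>0$ and $U=\bar\nu/\varepsilon$.*

1. *Straight withdrawal at speed $U$ avoids every cloud of speed at most $\bar\nu$ that starts in $\{H_\varepsilon>d\}$.*
2. *Let $z$ satisfy $\operatorname{dist}(z,\mathcal L)>d$, $a:=a_\varepsilon(z)<s_0$ and $H_\varepsilon(z)=d-\gamma$ with $\gamma>0$. Put $t_*=(\varepsilon a-\gamma)/\bar\nu$. There is a finite cloud of speed at most $\bar\nu$, starting at copies of $z$ rotated about the tool axis, which makes contact with every tool motion satisfying*
$$s(t)\ge s_0-Ut-\gamma/\varepsilon\qquad(0\le t\le t_*).\tag{22}$$
3. *Suppose a controller produces a contact-free tool motion for every cloud in statement 1 and every constant push $F=f\mathbf e$, $f>0$. Let $c\ge0$ be constant. Suppose that for each such cloud there is a locally bounded function $S$, independent of $f$, with*
$$\int_0^tF^T(v+c\mathbf e)\,d\tau\ge-S(t)\qquad(t\ge0).\tag{23}$$
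*Then $c\ge\bar\nu/\varepsilon$.*

*Proof.* Statement 1 follows from (9), which gives $\dot h_i\ge\varepsilon U-\bar\nu=0$.

For statement 2, let $\ell=|z+ae_3|=d-\gamma+\varepsilon a$. Since $\ell>d$, both $a$ and $t_*$ are positive, and $u_\varepsilon(z)$ has third component $\varepsilon$. Let $u^1,\dots,u^N$ be its rotations about $e_3$ by multiples of $2\pi/N$. Put

$$\sigma=s_0-a>0,\qquad d'=|\sigma e_3+d\,u_\varepsilon(z)|-\sigma\in(0,d).$$

Choose $N\ge\max\{3,\ \pi\ell/(d-d')\}$, and define

$$p_j(t)=\sigma e_3+\ell_tu^j,\qquad\ell_t=\ell-\bar\nu t,\qquad0\le t\le t_*.$$

Then $\ell_{t_*}=d$. The cloud rests after $t_*$. Condition (22) gives

$$s(t)\ge\sigma+(\ell_t-d)/\varepsilon\ge\sigma+\ell_t-d.$$

By the triangle inequality,

$$|p_j(t)|\le\sigma+d'+\ell_t-d\le s(t)+d'.\tag{24}$$

Let $\vartheta_t\in(0,\pi/2)$ be the angle between $p_j(t)$ and $e_3$. Let $\psi_t$ be the angle between $n(t)$ and $e_3$, so that $\psi_0=0$.

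Suppose first that $\psi_t=\vartheta_t$ at some $t\le t_*$. The point $|p_1(t)|\,n(t)$ then lies on the circle through the cloud points, within $\pi\ell/N\le d-d'$ of one of them. The tool contains the segment from the origin to $s(t)n(t)$, so by (24) the same point is within $d'$ of the tool. This is contact.

Otherwise $\psi<\vartheta$ at time $t_*$. Choose $j$ whose azimuth differs from that of $n$ by at most $\pi/3$. Then

$$\cos\angle(n,p_j)\ge\cos\psi\cos\vartheta+\tfrac12\sin\psi\sin\vartheta\ge\cos\vartheta.$$

The last inequality follows from $\tan(\psi/2)\le\tan(\vartheta/2)\le\frac12\tan\vartheta$. Hence $|\sigma n-p_j|\le|\sigma e_3-p_j|=d$. Since $s(t_*)\ge\sigma$, the point $\sigma n$ belongs to the tool. This is again contact.

For statement 3, suppose $c<\bar\nu/\varepsilon$. Choose $\varepsilon'\in(\varepsilon,1)$ with $c\le\bar\nu/\varepsilon'$. Take $a\in(0,s_0)$ and a unit vector $u$ with $u_3=\varepsilon'$. For $0\le\gamma<\varepsilon'a$, put

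$$z^\gamma=-ae_3+(d+\varepsilon'a-\gamma)u.$$

By (5) and (6), $a_{\varepsilon'}(z^\gamma)=a$ and $H_{\varepsilon'}(z^\gamma)=d-\gamma$.

The function $x\mapsto\sqrt{1-x^2}\,|z^0_\perp|+xz^0_3$ has value $d$ and derivative $-a$ at $x=\varepsilon'$. By (4), its values on $[\varepsilon,\varepsilon']$ are at most $H_\varepsilon(z^0)$. Thus $H_\varepsilon(z^0)>d$, and we can fix $\gamma>0$ with $H_\varepsilon(z^\gamma)>d$. In particular, $\operatorname{dist}(z^\gamma,\mathcal L)>d$.

Apply statement 2 to $z^\gamma$ with taper $\varepsilon'$. The resulting cloud starts in $\{H_\varepsilon>d\}$, so the controller must avoid it. However, (23) says that

$$s(t)\ge s_0-ct-S(t)/f.$$

For large $f$ this implies (22) with taper $\varepsilon'$. Contact follows, which is a contradiction. ∎

**Remark 5.** Statements 1 and 2 identify the minimal envelope. Suppose that keeping the cloud initially outside some rotationally symmetric set guarantees an escape with withdrawal speed at most $U$. That set must contain every $z$ with $H_\varepsilon(z)<d$ and $a_\varepsilon(z)<s_0$.

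**Remark 6.** The bound in statement 3 is attained. Add the insertion stop of Remark 2 to (12) and take $c=\bar\nu/\varepsilon$. Since $c\,y^TD\mathbf e-y^TDy\le c^2\bar D/4$, inequality (13) gives (23) with $S(t)=W(0)+c^2\bar Dt/4$. Ordinary passivity would give (23) with $c=0$, so no controller can combine it with guaranteed safety against all these moving clouds.

## 6. Conclusions

With a tapered envelope, withdrawal increases every clearance at once. This extends the whole-tool theorem of [1] to moving ports, deforming clouds, misaligned starts and persistent forces, for clouds that start outside the envelope. The continuous-time controller needs no information about the velocity of the cloud. The envelope and the passivity shift are optimal in the sense of Theorem 4.

The results are theoretical and assume exact tracking and exact cloud positions. Actuator limits are not modelled, and the clearance bound in Theorem 1 is not claimed to be optimal. The tip-only variant of [1], in which the shaft may cross the forbidden region, is not treated. Combining the workspace and sampling extensions, and testing the scheme on hardware, are left for future work.
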